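\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}
\def\ol{\overline}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}
\title{D-SVM over Non-Ideal Links: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Doostmohammadian, Aghasi, and Zarrabi for continuous-time gradient tracking (GT) over switching networks with nonlinear links, proposed for distributed support-vector-machines (D-SVM). The theorem is false as printed. Its initialization leads to the wrong limit, and the logarithmic quantizer, its main example, creates non-optimal equilibria. Strictly increasing links are not enough either. We correct the initialization, ask that the slope of the link map be bounded away from zero, and prove the full conclusion by adding three elementary inequalities. No matrix perturbation theory, circle criterion, or invariance principle is used. The costs need only be strictly convex, the switching is arbitrary, and the link map may be discontinuous. The same argument gives exponential convergence and an explicit step size, and it covers weight-balanced directed networks.
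\end{abstract}

\section{Introduction}\label{sec_intro}
\textbf{Background:}
In D-SVM, agents that each hold part of a training set compute a common classifier without exchanging their data. Under GT, an agent transmits two vectors: its estimate of the classifier and its estimate of the average gradient. A real channel distorts both. Doostmohammadian, Aghasi, and Zarrabi~\cite{source} model the distortion by an odd, non-decreasing, sector-bounded map $g$. Their main result \cite[Theorem~2]{source} states that, for a sufficiently small step size, the agents still reach the exact optimizer over a switching connected network.

\textbf{Literature Review:}
GT with ideal links is developed in \cite{next,diging,quli}, among others. The analysis in \cite{source}, like its linear predecessor \cite{dsvm} and the later work \cite{logq}, freezes the system matrix and locates its eigenvalues by perturbation theory. The proof in \cite{source} then bounds the quadratic form of this matrix by its eigenvalues, which is not valid for a non-symmetric matrix. We know of no complete proof for this nonlinear model. For linear links, Lyapunov proofs are given in \cite{carnevale} (continuous time, fixed graph, strongly convex costs, no small-step condition) and \cite{alghunaim} (discrete time, time-varying graphs).

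Two earlier ideas enter our proof. Zhang, Hong, and Elia~\cite{zhang} analyze continuous-time GT on a fixed graph through an energy that adds the squared disagreement to the cost at the network average. They also single out the dissipation property that appears in Lemma~\ref{lem_link}. Alghunaim and Yuan~\cite{suda} shift the auxiliary variable by the gradients evaluated at the network average. In addition, our first counterexample carries over to GT the known fact that quantized consensus can stop short of agreement \cite{ceragioli}.

\textbf{Contributions:}
The statement in \cite{source} is false, so we do not prove it verbatim. We make two changes.
\begin{enumerate}
\item[(i)] The initialization $\mb y(0)=\mb 0$ is replaced by the usual GT condition \eqref{eq_init}. This condition is necessary for convergence to the optimizer.
\item[(ii)] The slope of $g$ is bounded below by some $\sigma>0$, which may be arbitrarily small, whereas \cite{source} allows $\sigma=0$. With $\sigma=0$ the claim fails for every $g$ that has a flat piece (Example~\ref{ex_flat}). It also fails for a strictly increasing Lipschitz $g$, at arbitrarily small step sizes (Proposition~\ref{prop_strict}).
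\end{enumerate}
With these changes we prove the whole conclusion, for all the costs, networks, and switching signals of \cite{source}, and without its frequency condition. The proof consists of Lemma~\ref{lem_link} and one computation with a Lyapunov function that is common to all the graphs. It also gives the extension to directed networks, which \cite{source} supports only by simulation.

\textbf{Paper organization:}
Sections~\ref{sec_pre} and~\ref{sec_prob} fix the notation and the problem, and Section~\ref{sec_dyn} gives the dynamics and assumptions. Section~\ref{sec_conv} contains the proof. Section~\ref{sec_ex} gives the counterexamples, on which the proof does not depend, and Section~\ref{sec_con} concludes.

\section{Preliminaries}\label{sec_pre}
\subsection{Notations}
There are $n\ge2$ agents. We write $\nm{\cdot}$ for the Euclidean norm and its induced matrix norm, and $\preceq$ for the semidefinite order. For $\mb u=[\mb u_1;\dots;\mb u_n]\in\mbb R^{nm}$, put $\ol{\mb u}=\frac1n\sum_i\mb u_i$ and $P\mb u=\mb 1_n\otimes\ol{\mb u}$. The matrix $P$ is an orthogonal projection, so $\nm{\mb u}^2=\nm{P\mb u}^2+\nm{\mb u-P\mb u}^2$. Scalar maps act on vectors entrywise.

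\subsection{Recall on Algebraic Graph Theory}
Given symmetric weights $w_{ij}\ge0$, the Laplacian $L$ acts on $\mbb R^{nm}$ by $(L\mb u)_i=\sum_jw_{ij}(\mb u_i-\mb u_j)$. This sign is opposite to that in \cite{source}. Pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{equation}\label{eq_green}
\mb u^\top L\mb v=\tfrac12\sum_{i,j}w_{ij}(\mb u_i-\mb u_j)^\top(\mb v_i-\mb v_j),\qquad PL=0 .
\end{equation}
If the graph is connected, $\mb u^\top L\mb u$ vanishes only when $\mb u=P\mb u$. Hence there are $0<\lambda\le\Lambda$ with
\begin{equation}\label{eq_gap}
\tfrac12\sum_{i,j}w_{ij}\nm{\mb u_i-\mb u_j}^2\ge\lambda\nm{\mb u-P\mb u}^2\quad\text{for all }\mb u,\qquad \nm{L}\le\Lambda .
\end{equation}

\section{Problem Statement}\label{sec_prob}
\subsection{Mathematical Formulation}
Agent $i$ has a state $\mb x_i\in\mbb R^m$ and a cost $f_i:\mbb R^m\to\mbb R$. The problem is
\begin{equation}\label{eq_prob}
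\min_{\mb x\in\mbb R^{nm}}F(\mb x)=\sum_{i=1}^nf_i(\mb x_i)\qquad\text{subject to}\quad\mb x_1=\dots=\mb x_n .
\end{equation}

\begin{ass}\label{ass_f}
Each $f_i$ is twice continuously differentiable with $0\prec\nabla^2f_i\preceq\gamma I_m$, and $f=\sum_if_i$ attains its minimum $f^*$ over $\mbb R^m$ at a point $\ol{\mb x}^*$.
\end{ass}

The Hessian bound $\gamma$ enters \cite{source} through its step-size bounds; Remark~\ref{rem_local} treats unbounded Hessians. By strict convexity, $\mb x^*=\mb 1_n\otimes\ol{\mb x}^*$ is the only solution of \eqref{eq_prob}. The sublevel sets of $f$ are compact: $f-f^*$ has a positive minimum on the unit sphere around $\ol{\mb x}^*$, so by convexity it grows at least linearly outside that sphere.

\subsection{Application in D-SVM}
Suppose agent $i$ holds $N_i\ge1$ feature vectors $\boldsymbol\phi_{ij}\in\mbb R^{m-1}$ with labels $l_{ij}=\pm1$. Its smoothed hinge cost, with parameters $C,\mu>0$, is
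\[
f_i(\boldsymbol\omega,\nu)=\boldsymbol\omega^\top\boldsymbol\omega+\frac C\mu\sum_{j=1}^{N_i}\log\Big(1+e^{\mu(1-l_{ij}(\boldsymbol\omega^\top\boldsymbol\phi_{ij}-\nu))}\Big).
\]
The Hessian is $\operatorname{diag}(2I_{m-1},0)+\sum_jc_j[\boldsymbol\phi_{ij};-1][\boldsymbol\phi_{ij};-1]^\top$ with $0<c_j\le C\mu/4$, so it is positive definite and bounded. If both labels occur in the network, $f$ is coercive and Assumption~\ref{ass_f} holds. These costs are not strongly convex in $\nu$.

\section{The Dynamics subject to Link Nonlinearity}\label{sec_dyn}
\subsection{The Original Setup}
With step size $\alpha>0$ and a measurable switching signal $q=q(t)$, the dynamics of \cite{source} are
\begin{align}
\dot{\mb x}_i&=-\sum_{j=1}^nw^q_{ij}\big(g(\mb x_i)-g(\mb x_j)\big)-\alpha\mb y_i,\label{eq_x}\\
\dot{\mb y}_i&=-\sum_{j=1}^na^q_{ij}\big(g(\mb y_i)-g(\mb y_j)\big)+\frac{d}{dt}\nabla f_i(\mb x_i).\label{eq_y}
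\end{align}
Let $L_W$ and $L_A$ be the Laplacians of the current weights $W_q=\{w^q_{ij}\}$ and $A_q=\{a^q_{ij}\}$.

\begin{ass}\label{ass_g}
The map $g:\mbb R\to\mbb R$ is odd and non-decreasing, and $0<\kappa\le g(s)/s\le\mc K$ for $s\ne0$.
\end{ass}

\begin{ass}\label{ass_W}
Every $W_q$ and $A_q$ is symmetric and non-negative, and defines a connected graph. The bounds \eqref{eq_gap} hold for all of them with the same $\lambda$ and $\Lambda$.
\end{ass}

Common constants exist whenever there are finitely many graphs, and the step-size bounds in \cite{source} rely on them too. That paper also requires row sums below one and a frequency condition on $\kappa,\mc K$. We need neither.

A \emph{solution} is a locally absolutely continuous pair $(\mb x,\mb y)$ on $[0,\infty)$ that satisfies \eqref{eq_x}--\eqref{eq_y} almost everywhere. At a jump of $g$, an agent may transmit any value between the one-sided limits, so Filippov solutions are included.\footnote{In the variables $\mb x$ and $\mb y-\nabla F(\mb x)$ the right-hand side grows at most linearly, so such solutions exist for all time \cite{filippov}. Uniqueness is not needed. Relations involving time derivatives are meant almost everywhere.}

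\subsection{The Corrected Setup}
Summing \eqref{eq_x} and \eqref{eq_y} over $i$ gives
\begin{equation}\label{eq_sum}
\dot{\ol{\mb x}}=-\alpha\ol{\mb y},\qquad \sum_i\mb y_i-\sum_i\nabla f_i(\mb x_i)=\text{constant}.
\end{equation}
The conserved quantity is zero at $[\mb x^*;\mb 0]$. A solution can therefore converge to this point only if
\begin{equation}\label{eq_init}
\sum_i\mb y_i(0)=\sum_i\nabla f_i(\mb x_i(0)).
\end{equation}
The standard local choice $\mb y_i(0)=\nabla f_i(\mb x_i(0))$ satisfies \eqref{eq_init} for every $\mb x(0)$. The choice $\mb y(0)=\mb 0$ in \cite{source} does so only if the initial gradients happen to sum to zero. Our second correction is the following.

\begin{ass}\label{ass_slope}
There is $\sigma>0$ such that $g(s)-g(s')\ge\sigma(s-s')$ whenever $s>s'$.
\end{ass}

No upper bound on the slope is imposed. Put $\beta=\sigma\lambda$. Since $\sigma\le\mc K$, we have $\beta\le\mc K\Lambda$.

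\section{Convergence Analysis via a Common Lyapunov Function}\label{sec_conv}
Besides $PL=0$, the proof uses only two facts about the links.

\begin{lem}\label{lem_link}
Let Assumptions~\ref{ass_g}--\ref{ass_slope} hold. For $L\in\{L_W,L_A\}$ and all $\mb u\in\mbb R^{nm}$,
\[
\mb u^\top Lg(\mb u)\ge\beta\nm{\mb u-P\mb u}^2,\qquad \nm{Lg(\mb u)}\le\mc K\Lambda\nm{\mb u}.
\]
\end{lem}
\begin{proof}
We have $(\mb u_i-\mb u_j)^\top(g(\mb u_i)-g(\mb u_j))\ge\sigma\nm{\mb u_i-\mb u_j}^2$ and $\nm{g(\mb u)}\le\mc K\nm{\mb u}$. Now apply \eqref{eq_green} and \eqref{eq_gap}.
\end{proof}

\begin{thm}\label{thm_main}
Let Assumptions~\ref{ass_f}--\ref{ass_slope} hold, and let
\begin{equation}\label{eq_alpha}
0<\alpha<\ol\alpha:=\frac{\beta^2}{6\gamma\mc K\Lambda}.
\end{equation}
For every switching signal, every solution of \eqref{eq_x}--\eqref{eq_y} satisfying \eqref{eq_init} converges to $[\mb x^*;\mb 0]$. The convergence is exponential, at a rate that may depend on the initial state.
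\end{thm}

\begin{proof}
Define
\[
\mb e=\mb x-P\mb x,\qquad \mb r=\nabla F(\mb x)-\nabla F(P\mb x),\qquad \mb z=\mb y-\mb r .
\]
Then $\nm{\mb r}\le\gamma\nm{\mb e}$, and \eqref{eq_y}--\eqref{eq_init} give
\[
\sum_i\mb z_i=\nabla f(\ol{\mb x}),\qquad \dot{\mb z}=-L_Ag(\mb y)-\alpha\nabla^2F(P\mb x)P\mb y .
\]
By Lemma~\ref{lem_link} and the Cauchy--Schwarz inequality,
\begin{align*}
\tfrac{d}{dt}\tfrac12\nm{\mb e}^2&=-\mb x^\top L_Wg(\mb x)-\alpha\mb e^\top\mb y
\le-\beta\nm{\mb e}^2+\alpha\nm{\mb e}\nm{\mb y},\\[3pt]
\tfrac{d}{dt}f(\ol{\mb x})&=-\alpha(\mb y-\mb r)^\top P\mb y
\le-\alpha\nm{P\mb y}^2+\alpha\gamma\nm{\mb e}\nm{\mb y},\\[3pt]
\tfrac{d}{dt}\tfrac12\nm{\mb z}^2&=-(\mb y-\mb r)^\top\big(L_Ag(\mb y)+\alpha\nabla^2F(P\mb x)P\mb y\big)\\
&\le-\beta\nm{\mb y-P\mb y}^2+\alpha\gamma\nm{\mb y}^2+\gamma(\mc K\Lambda+\alpha\gamma)\nm{\mb e}\nm{\mb y}.
\end{align*}
We weight these so that the two negative terms in $\mb y$ add up to $-\alpha\nm{\mb y}^2$. With $b=3\gamma\mc K\Lambda/\beta$, let
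\[
V=\frac b2\nm{\mb e}^2+f(\ol{\mb x})-f^*+\frac{\alpha}{2\beta}\nm{\mb z}^2 .
\]
Since $\beta\le\mc K\Lambda$, and $\alpha\gamma\le\beta/2$ by \eqref{eq_alpha}, we obtain
\begin{align}
\dot V&\le-b\beta\nm{\mb e}^2+\alpha\Big(b+\frac\gamma\beta(\beta+\mc K\Lambda+\alpha\gamma)\Big)\nm{\mb e}\nm{\mb y}-\alpha\Big(1-\frac{\alpha\gamma}\beta\Big)\nm{\mb y}^2\nonumber\\
&\le-b\beta\nm{\mb e}^2+2\alpha b\nm{\mb e}\nm{\mb y}-\frac\alpha2\nm{\mb y}^2.\label{eq_Vdot}
\end{align}
The last quadratic form is negative definite when $\alpha<\beta/(2b)$, which is \eqref{eq_alpha}.

In particular $V$ does not increase, so $\ol{\mb x}$ stays in the compact convex set $\{f\le f^*+V(0)\}$. On this set $\nabla^2f\succeq\theta I_m$ for some $\theta>0$. Thus $\theta\nm{\ol{\mb x}-\ol{\mb x}^*}\le\nm{\nabla f(\ol{\mb x})}\le\sqrt n\nm{\mb z}$, and by convexity
\[
f(\ol{\mb x})-f^*\le\nabla f(\ol{\mb x})^\top(\ol{\mb x}-\ol{\mb x}^*)\le\frac n\theta\nm{\mb z}^2 .
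\]
As $\nm{\mb z}\le\nm{\mb y}+\gamma\nm{\mb e}$, the function $V$ is at most a constant times $\nm{\mb e}^2+\nm{\mb y}^2$. Hence \eqref{eq_Vdot} gives $\dot V\le-cV$ for some $c>0$. So $\mb e$ and $\mb z$ tend to zero exponentially, and with them $\ol{\mb x}-\ol{\mb x}^*$ and $\mb y=\mb z+\mb r$.
\end{proof}

A directed graph is weight-balanced if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. The next result is the corrected form of \cite[Corollary~2]{source}. The positivity behind it goes back to Willems and Brockett~\cite{willems}.

\begin{cor}\label{cor_dir}
Theorem~\ref{thm_main} remains true for strongly connected weight-balanced directed graphs that satisfy \eqref{eq_gap} with common $\lambda,\Lambda$.
\end{cor}
\begin{proof}
Balance gives $PL=0$, so only the first bound of Lemma~\ref{lem_link} needs a new proof. It suffices to treat $m=1$. With $G(s)=\int_0^sg$, Assumption~\ref{ass_slope} gives
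\[
g(u_j)(u_j-u_i)\ge G(u_j)-G(u_i)+\tfrac\sigma2(u_i-u_j)^2 .
\]
Multiply by $w_{ij}$ and sum over $i,j$. By balance, the left side becomes $\mb u^\top Lg(\mb u)$ and the terms in $G$ cancel. Now use \eqref{eq_gap}.
\end{proof}

A footnote in \cite{source} suggests a variant in which $g$ acts on differences. For that variant no slope condition is needed, so logarithmic quantization is allowed.

\begin{cor}\label{cor_diff}
Replace the differences in \eqref{eq_x}--\eqref{eq_y} by $g(\mb x_i-\mb x_j)$ and $g(\mb y_i-\mb y_j)$, where the two ends of a link use opposite values also at a jump of $g$. Then Theorem~\ref{thm_main} holds under Assumptions~\ref{ass_f}--\ref{ass_W} alone, with $\beta=\kappa\lambda$.
\end{cor}
\begin{proof}
In each coordinate, $g(u_i-u_j)=c_{ij}(u_i-u_j)$ with $c_{ij}=c_{ji}\in[\kappa,\mc K]$. The coupling term is therefore $\widetilde L\mb u$ for a symmetric $\widetilde L$ with $P\widetilde L=0$ and $\kappa L\preceq\widetilde L\preceq\mc KL$. It satisfies both bounds of Lemma~\ref{lem_link}.
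\end{proof}

\begin{rem}\label{rem_step}
The closed-form perturbation bound on the step size in \cite{source} is
\[
\frac{\kappa\lambda}{4\max\{1,\gamma\}}\Big(\frac{\kappa\lambda}{4\mc K(2\Lambda+\kappa\lambda)}\Big)^{nm-1}\le\frac{(\kappa\lambda)^2}{32\gamma\mc K\Lambda}.
\]
When $\sigma=\kappa$, the range \eqref{eq_alpha} is larger and has no exponent $nm$. For $m=1$ and $W_q=A_q$, the bound $\min\{\kappa\lambda/\gamma,\lambda/(\mc K\gamma)\}$ is also proposed in \cite{source}. We do not establish that range. By Proposition~\ref{prop_strict}, neither bound is valid under Assumptions~\ref{ass_f}--\ref{ass_W} alone.
\end{rem}

\begin{rem}\label{rem_local}
If the Hessians are not globally bounded, the conclusion holds for all $\alpha$ below a threshold that depends on the initial state. To see this, put $E(\mb x)=\frac12\nm{\mb e}^2+f(\ol{\mb x})-f^*$ and use $V=E+\frac\alpha{2\beta}\nm{\mb z}^2$. The set $\Omega=\{E\le E(\mb x(0))+1\}$ is compact, convex, and mapped into itself by $P$. Let $\gamma$ bound $\nabla^2F$ on $\Omega$. While $\mb x\in\Omega$, the bound \eqref{eq_Vdot} holds for small $\alpha$ with $\beta$ in place of $b\beta$ and $\alpha(1+b)$ in place of $2\alpha b$. For small $\alpha$ this form is negative definite and $V(0)<E(\mb x(0))+1$. Hence $\mb x$ never leaves $\Omega$, and the proof ends as before.
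\end{rem}

\section{Counterexamples}\label{sec_ex}
Throughout this section $m=1$ and Assumptions~\ref{ass_f}--\ref{ass_W} hold.

\begin{exm}[Flat pieces]\label{ex_flat}
Let $g$ be constant on an open interval $J$. Take $f_i(u)=\frac12(u-c_i)^2$ with $c_i\in J$ not all equal. The state $x_i=c_i$, $y_i=0$ satisfies both $\mb y(0)=\mb 0$ and \eqref{eq_init}. It is an equilibrium for every $\alpha$ and every network, although the agents disagree.

This applies to the logarithmic quantizer $\operatorname{sgn}(s)\exp(\rho[\log|s|/\rho])$ of \cite{source} at every level $\rho>0$, where $[\cdot]$ rounds to the nearest integer. Multiplied by $\sqrt{\kappa\mc K}$, with $\rho=\log(\mc K/\kappa)$, this quantizer fits in any given sector with $\kappa<\mc K$. So no condition on the sector constants can rescue the printed theorem, unless it forces $g$ to be linear.
\end{exm}

\begin{exm}[Zero initialization]\label{ex_init}
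Take $f_i(u)=\frac12u^2$, $g(s)=s$, and $\mb y(0)=\mb 0$. By \eqref{eq_sum}, $\dot{\ol y}=\dot{\ol x}=-\alpha\ol y$. Thus $\ol y\equiv0$ and $\ol x$ never moves. If $\ol x(0)\ne0$, the optimizer $0$ is not approached.
\end{exm}

Example~\ref{ex_flat} might suggest that strict monotonicity can replace Assumption~\ref{ass_slope}. It cannot.

\begin{prop}\label{prop_strict}
There are two quadratic costs, two connected graphs on two nodes, and a strictly increasing Lipschitz map $g$ satisfying Assumption~\ref{ass_g}, with the following property. For arbitrarily small $\alpha>0$, some switching signal with positive dwell time produces a non-convergent solution that satisfies both $\mb y(0)=\mb 0$ and \eqref{eq_init}.
\end{prop}

\begin{proof}
We alternate a strong link, which brings the agents close to agreement, with a weak link, under which their average overshoots the optimizer.

\emph{Construction.} Let $f_1(u)=\frac12(u-1)^2$ and $f_2(u)=\frac92(u-1)^2$. Put $R=e^{18}$ and $\rho=1/(2R^2M)$, where $M$ is a large constant. Both equations use the same link weight $w\in\{\frac12,M^{-2}\}$. Let $g$ be the odd Lipschitz map whose slope on $(0,\infty)$ is $1/k$ on
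\[
I_k=[\rho^k/R,\rho^kR]\quad\text{and}\quad J_k=\{s:\rho^{k+1}R<|s-1|\le\rho^kR\},\qquad k\ge1,
\]
and is $1$ elsewhere. These sets are disjoint, $g$ is strictly increasing, and $g(s)/s\le1$. The slope is $1$ on $(\rho^k/(2R),\rho^k/R)$ and on $(\frac14,\frac34)$. Hence $g(s)/s\ge1/(2R^2)$ on each $I_k$ and on $[1-\rho R,1+\rho R]$. On the remaining intervals of $(0,\infty)$ the ratio is non-decreasing, so Assumption~\ref{ass_g} holds.

Fix $k\ge1$ and take $\alpha=1/(kM)$. All estimates below are uniform in $k$. Set $\xi_i=(x_i-1)/\rho^k$ and $\eta_i=y_i/\rho^k$, and let a prime denote the derivative in $\tau=\alpha t$. Write
\[
d=\xi_1-\xi_2,\quad p=\eta_1-\eta_2,\quad X=k\rho^{-k}\big(g(x_1)-g(x_2)\big),\quad Y=k\rho^{-k}\big(g(y_1)-g(y_2)\big).
\]
Under \eqref{eq_init} we have $\eta_1+\eta_2=\xi_1+9\xi_2$, and the dynamics become
\[
\ol\xi{}'=-5\ol\xi+2d,\qquad d'=-2wMX-p,\qquad p'=-2wMY-8\ol\xi{}'+5d' .
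\]
While all $|\xi_i|,|\eta_i|\le R$, the system is symmetric under $(\xi,\eta)\mapsto-(\xi,\eta)$. In this region, since $2\rho R\le1/M$, the slopes of $g$ give
\[
|X-d|\le1/M,\qquad Y\operatorname{sgn}p\ge|p|-1/M,\qquad Y=p\ \text{ if }\eta_1,\eta_2\ge1/R .
\]

\emph{Strong phase.} Start with $\ol\xi=1$ and all $|\xi_i|,|\eta_i|\le6$, and use $w=\frac12$ for a $\tau$-interval of length $M^{-1/2}$. Then
\[
|d|'\le-M|d|+1+|p|,\qquad |p|'\le-M|p|+1+8|\ol\xi{}'|+5(M|d|+1+|p|).
\]
For $N=6|d|+|p|$ and $Q=1+N+|\ol\xi|$, it follows that
\[
N'\le-\tfrac M6N+40Q,\qquad|\ol\xi{}'|\le5Q .
\]
Initially $Q\le86$, and $Q'\le45Q$. For large $M$ we thus have $Q\le100$ throughout, so $|\xi_i|,|\eta_i|\le500<R$. At the end of the phase,
\[
|\ol\xi-1|\le500M^{-1/2},\qquad N\le84e^{-\sqrt M/6}+24000/M .
\]
Hence the final state $(\xi_1,\xi_2,\eta_1,\eta_2)$ tends to $(1,1,5,5)$ as $M\to\infty$, uniformly over the starting states.

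\emph{Weak phase.} Now use $w=M^{-2}$. For $w=0$ the system is linear, and its solution from $(1,1,5,5)$ is
\[
\eta_1=5e^{-\tau},\quad\eta_2=5e^{-9\tau},\quad\xi_1=1-5(1-e^{-\tau}),\quad\xi_2=1-\tfrac59(1-e^{-9\tau}).
\]
For $0\le\tau\le2$ this lies in the open box $\{|\xi_i|<6,\ 1/R<\eta_i<6\}$, and $\ol\xi(2)<-1.4$. In the box $|X|\le13$ and $|Y|\le6$, so the true vector field differs from the linear one by $O(1/M)$. By Gr\"onwall's inequality, for large $M$ the true solution stays in the box and reaches $\ol\xi=-1$ before $\tau=2$. End the phase at that moment. It has length at least $\frac16$, because $|\ol\xi{}'|=|\ol\eta|<6$.

Fix $M$ large enough for both phases. Up to sign, the state now meets the starting conditions of the strong phase, so the two phases can be repeated forever. Start from $\xi=(\frac94,-\frac14)$ and $\eta=(0,0)$, which satisfies both initializations. Then $\ol\xi$ takes each of the values $1$ and $-1$ at arbitrarily late times. Finally, $\alpha=1/(kM)\to0$ as $k\to\infty$.
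\end{proof}

\section{Discussions and Future Directions}\label{sec_con}
\subsection{Concluding Remarks}
A sector bound compares $g(s)$ with $g(0)$, whereas agreement depends on the differences $g(\mb x_i)-g(\mb x_j)$. Once these differences are bounded below, the disagreement, the cost at the average, and the shifted tracker combine into one decreasing function. This function does not involve the current graph, so switching needs no separate treatment. For exact convergence under logarithmic quantization, Corollary~\ref{cor_diff} shows that it is enough to quantize the differences, when the agents can measure them.

\subsection{Future Research}
Assumption~\ref{ass_slope} can be neither dropped nor replaced by strict monotonicity, but we do not claim that it is necessary for each individual $g$. The map in Proposition~\ref{prop_strict} has a very wide sector. We leave open which strictly increasing maps with slopes approaching zero still give convergence, as well as the largest admissible step size under arbitrary switching.

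\end{document}
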